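# Convex Partitions with Many Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

## Abstract

A multiclass linear classifier divides space into convex cells, but not every division into convex cells comes from a linear classifier. We ask how many more parameters the general case needs. León and Ziegler conjectured that in three dimensions it needs none: the space of all partitions of $\mathbb R^3$ into $k$ convex cells should have dimension $4k-5$, as in the linear case. We disprove this conjecture and show that the dimension is $\Omega(k^{3/2})$. The equality fails for $k=1873$, even among face-to-face partitions. Our approach is to describe a partition by one binary classifier per edge of its neighborhood graph, and to find a graph on which these classifiers can be moved in many independent ways. The construction also yields $2^{\Omega(k^{3/2})}$ different neighborhood graphs, whereas linear classifiers have only $2^{O(k\log k)}$. Finally, it gives superlinear lower bounds for learning convex partitions, both passively and with label comparisons.

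## 1 Introduction

Partitions of space into convex cells are basic objects in geometry and in learning. The standard way to produce one is to give each of $k$ labels an affine score and send every point to the label that scores highest. The result is called a multiclass linear classifier, a power diagram, or a *regular* partition. Adding a common affine function to the scores does not change the partition, and neither does rescaling them by a common positive factor. In $\mathbb R^d$ this leaves $(d+1)(k-1)-1$ parameters.

Convexity alone is a weaker requirement. Motivated by equipartition problems, León and Ziegler (2015) studied the space $\mathcal C(\mathbb R^d,k)$ of all partitions of $\mathbb R^d$ into $k$ convex cells. In the plane its dimension is $4k-7$ for $k\ge3$, against $3k-4$ for regular partitions. Three dimensions appear far more rigid, since there every simple partition (one in which cells meet generically) is regular. They conjectured that the gap closes, that is,

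$$\dim\mathcal C(\mathbb R^3,k)=\dim\mathcal C_{\rm reg}(\mathbb R^3,k)=4k-5. \tag{1}$$

We approach (1) through an idea from active learning. Yona, Moran, Elidan and Globerson (2022) replace the $k$ scores by one binary classifier for each edge of the *label neighborhood graph*, which joins labels that share a decision boundary. These binary classifiers determine the multiclass classifier, but their aggregate need not be linear. This suggests a way to look for extra parameters: fix the graph, discard the scores, and ask how freely the edge classifiers can move while still fitting together. In the plane the graph has at most $3k$ edges, so the answer is $O(k)$. In $\mathbb R^3$ it can have quadratically many.

Our main result is that (1) is false, and by more than a constant factor:

$$\dim\mathcal C(\mathbb R^3,k)\ \ge\ \frac{k^{3/2}}{6\sqrt3}-O(k).$$

We start from two families of slabs that touch along a saddle surface, and use $O(k)$ further cells to cut this surface into $\Theta(k)$ separate "windows". Inside each window the edge classifiers can move in $\Theta(\sqrt k)$ independent ways while the rim of the window stays fixed. Although every slab passes through many windows, the windows do not constrain each other.

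The extra parameters have two further consequences. First, they can be used to switch edges of the neighborhood graph on and off independently. It follows that almost no neighborhood graph of a convex partition of $\mathbb R^3$ belongs to a linear classifier. Second, a learner has to pay for them. Knowing only that the classes are convex, it needs $\Omega(k^{3/2}/\varepsilon)$ labeled examples, or $\Omega(k^{3/2}\log\frac1\varepsilon)$ label comparisons, to reach a small error $\varepsilon$.

## 2 Related Work

**Spaces of convex partitions.** León and Ziegler (2015) show that $\mathcal C(\mathbb R^d,k)$ is a finite union of semialgebraic pieces indexed by adjacency graphs. Their Section 6 discusses its dimension and conjecture (1). They note that in $\mathbb R^3$ some families of non-regular partitions have the same dimension as the regular ones. We know of no earlier family of larger dimension. The regularity of simple partitions for $d\ge3$ is due, in various forms, to Davis (1959), Aurenhammer (1987), Whiteley, and Rybnikov (1999). Our partitions have many vertices at which five cells meet, so they are not simple.

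**Neighborhood graphs.** Yona et al. (2022) use the sparsity of the neighborhood graph to save queries. We use their edge-by-edge description on a dense graph, to prove lower bounds. Lemma 3.2 is the geometric form of the observation behind their aggregation rule. It also underlies the parametrization of León and Ziegler.

**Degenerate 4-polytopes.** The closest earlier construction is the "Aztec diamond" subdivision of Nevo, Santos and Wilson (2016, Section 4.2). Using points on two skew lines and a grid of centers, they obtain 4-polytopes with $n$ vertices and $\Theta(n^{3/2})$ non-simplicial facets. Our *unperturbed* partition is dual to a variant of their subdivision, and the exponent $3/2$ comes from the same balance of parameters. What is new here is its deformation. They also obtain $2^{\Omega(n^{3/2})}$ geodesic 3-spheres with $n$ vertices. Those spheres have $\Theta(n^2)$ cells, so they do not give our count in terms of the number of cells.

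**The vibrating string.** The functions by which we deform a window are piecewise linear solutions of the wave equation that vanish on its boundary. The existence of such solutions on special domains is classical (Bourgin and Duffin, 1939; John, 1941).

**Learning convex classes.** Multiclass linear classifiers in fixed dimension have Natarajan dimension $O(k)$ (Shalev-Shwartz and Ben-David, 2014, Chapter 29). Liu and Li (2026) determine the exact value for homogeneous predictors with distinct class weights. Goldberg and Marmolejo-Cossío (2018) learn arbitrary convex partitions of a simplex of fixed dimension, up to distance $\varepsilon$, with $\mathrm{poly}(k,\log\frac1\varepsilon)$ label queries.

## 3 Preliminaries

**Convex partitions.** A *convex $k$-partition* of $\mathbb R^d$ is a list $P=(P_1,\dots,P_k)$ of closed convex sets that cover $\mathbb R^d$ and have nonempty, pairwise disjoint interiors. These *cells* are necessarily polyhedra (León and Ziegler, 2015, Proposition 2.3). The partition is *regular* if there are affine functions $f_1,\dots,f_k$ with $P_i=\{f_i\ge f_j\text{ for all }j\}$. It is *face-to-face* if any two cells intersect in a common face, possibly empty. Regular partitions are face-to-face. We write $t^-=\max(-t,0)$.

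**Neighborhood graphs.** A general convex partition has no scores, but neighboring labels can still be compared.

**Definition 3.1 (Neighborhood graph and comparators).** The graph $G(P)$ has vertex set $[k]$, and $ij$ is an edge if $P_i\cap P_j$ has dimension $d-1$. In that case we call $P_i\cap P_j$ a *wall*. Its *comparator* $g_{ij}=-g_{ji}$ is the affine function, unique up to a positive factor, that vanishes on the wall and is positive on the interior of $P_i$.

**Lemma 3.2 (Aggregation).** *For every $i$, the cell $P_i$ is the set of points at which $g_{ij}\ge0$ for all neighbors $j$ of $i$.*

*Proof.* All these inequalities hold on $P_i$. Conversely, each facet of $P_i$ is covered by the finitely many other cells, so some $P_j$ meets it in dimension $d-1$. Then $g_{ij}\ge0$ is the inequality that defines this facet. ∎

**Dimension.** Normalize each comparator so that its coefficient vector has unit length. By Lemma 3.2, the partitions with a given graph $G$ correspond bijectively to a set $\mathcal R_G\subseteq(S^d)^{E(G)}$. This set is semialgebraic (León and Ziegler, 2015, Theorem 4.9), and

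$$\dim\mathcal C(\mathbb R^d,k)=\max_G\ \dim\mathcal R_G\ \le\ d\binom k2 .$$

Injective semialgebraic maps preserve dimension (Bochnak, Coste and Roy, 1998, Theorem 2.8.8). Thus, to prove that the dimension is at least $D$, it suffices to give such a map from an open $D$-dimensional cube into one set $\mathcal R_G$.

## 4 The dimension in three-space

Our main result is the following.

**Theorem 4.1.** *Let $s,m\ge1$ be integers and let $k\ge4sm+(s+1)^2$. Then*

$$\dim\mathcal C(\mathbb R^3,k)\ \ge\ s^2m .$$

*For $k=4sm+(s+1)^2$ the bound is witnessed by a family of face-to-face partitions, all with the same face poset, one of which is regular.*

*In particular, $\dim\mathcal C(\mathbb R^3,k)\ge k^{3/2}/(6\sqrt3)-O(k)$, and (1) fails for $k=1873$ and for every $k\ge2151$.*

We first build a linear classifier. We then define a deformation that changes only some of its comparators, and check that the cells remain convex.

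**The grid.** Choose *levels* $0=r_0<r_1<\dots<r_m=1$ satisfying

$$r_\ell+r_{m-\ell}=1\qquad(0\le\ell\le m). \tag{2}$$

For this section $r_\ell=\ell/m$ will do. We call the intervals $[r_{\ell-1},r_\ell]$ *level intervals*.

The *knots* are the numbers in $[0,2s]$ of the form $2a\pm\sqrt{r_\ell}$ with $a$ an integer. List them as $0=t_0<\dots<t_N=2s$, where $N=2sm$. Let $I_i=[t_{i-1},t_i]$, except that $I_1$ is extended to $-\infty$ and $I_N$ to $+\infty$.

We use the chords of the parabola $t^2$ between consecutive knots, and its tangents at even integers:

$$\alpha_i(t)=(t_{i-1}+t_i)\,t-t_{i-1}t_i\quad(1\le i\le N),\qquad \tau_a(t)=4at-4a^2\quad(0\le a\le s).$$

Put

$$q=\max_i\alpha_i,\qquad \tau=\max_a\tau_a,\qquad u=q-\tau .$$

Then $q=\alpha_i$ exactly on $I_i$. On $[0,2s]$ we have $q(t)\ge t^2$, with equality at the knots. Since $t^2-\tau_a(t)=(t-2a)^2$, the breakpoints of $\tau$ are the odd integers in $[0,2s]$, and these are knots. Hence:

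- **(U1)** The function $u$ is affine and nonconstant on each $I_i$, and $u(2a\pm\sqrt{r_\ell})=r_\ell$ at every knot.
- **(U2)** We have $u\le1$ everywhere. Also, $u(t)>0$ if and only if $t\in(0,2s)$ and $t$ is not an even integer.
- **(U3)** Each of $u$ and $1-u$ maps every interval $[t_{i-1},t_i]$ onto a level interval. For $1-u$ this uses (2).

**Definition 4.2 (The base partition).** Let $P^0$ be the regular partition of $\mathbb R^3$ given by the following $4sm+(s+1)^2$ scores:

$$
\begin{aligned}
A_i&:\quad 2\alpha_i(x)+z &&(1\le i\le N),\\
B_j&:\quad 2\alpha_j(y)-z &&(1\le j\le N),\\
F_{ab}&:\quad \tau_a(x)+\tau_b(y)+1 &&(0\le a,b\le s).
\end{aligned}
$$

We use the same names for the cells, and call the cells $F_{ab}$ *frames*.

To describe the cells, put

$$S(x,y)=q(y)-q(x),\qquad \Delta(x,y)=u(x)+u(y)-1 .$$

After subtracting $q(x)+q(y)$, the best scores in the three families are $z-S$, $\;S-z$ and $-\Delta$. Therefore

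$$
\begin{aligned}
A_i&=\{x\in I_i,\ \ z\ge S+\Delta^-\},\\
B_j&=\{y\in I_j,\ \ z\le S-\Delta^-\},\\
F_{ab}&=\{\tau_a(x)=\tau(x),\ \ \tau_b(y)=\tau(y),\ \ |z-S|\le-\Delta\}.
\end{aligned}\tag{3}
$$

All these sets have nonempty interior. For $F_{ab}$ this holds because $\Delta(2a,2b)=-1$.

Where $\Delta<0$, frames separate the $A$-cells from the $B$-cells. Where $\Delta>0$, the two families touch along the surface $z=S$. For $w=(a,b)\in\{0,\dots,s-1\}^2$, define a square and its *window* by

$$Q_w=[2a,2a+2]\times[2b,2b+2],\qquad W_w=Q_w\cap\{\Delta>0\}.$$

If $\Delta(x,y)>0$, then $u(x)>0$ and $u(y)>0$, since $u\le 1$. By (U2), the windows are therefore disjoint open sets whose union is $\{\Delta>0\}$. In particular, $\Delta=0$ on the boundary of each window.

We next define the deformation, which has $m$ parameters for each of the $s^2$ windows.

**Definition 4.3 (The deformation).** Let $\theta=(\theta_{w,\ell})\in\mathbb R^{s^2m}$, where $1\le\ell\le m$. Let $\varphi_w:[0,1]\to\mathbb R$ be affine on each level interval, with $\varphi_w(0)=0$ and $\varphi_w(r_\ell)=\theta_{w,\ell}$. Set

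$$h_\theta(x,y)=\begin{cases}\varphi_w\big(u(x)\big)-\varphi_w\big(1-u(y)\big)&\text{if }(x,y)\in W_w,\\[2pt] 0&\text{if }\Delta(x,y)\le0.\end{cases}$$

Let $\Psi_\theta(x,y,z)=(x,\,y,\,z+h_\theta(x,y))$, and let $P^\theta$ be the list of images of the cells of $P^0$ under $\Psi_\theta$.

```
 .   .   .   0   .   .   .
 .   .   0   0   0   .   .
 .   0  -1  -1  -1   0   .
 0  +1   0   0   0  +1   0
 .   0  -1  -1  -1   0   .
 .   .   0   0   0   .   .
 .   .   .   0   .   .   .
```

*Figure 1: The coefficient of $\theta_{w,1}$ in $h_\theta$ at the grid points of $Q_w$, for $m=3$. Dots mark points with $\Delta<0$. The deformation follows a rectangular loop whose corners lie on the rim of the window.*

The function $\Delta$ is affine and nonconstant on every rectangle $I_i\times I_j$. We call the sets $(I_i\times I_j)\cap\{\Delta\ge0\}$ *positive pieces* and the sets $(I_i\times I_j)\cap\{\Delta\le0\}$ *negative pieces*, discarding those with empty interior. The pieces are convex polygonal regions that tile the plane. The first lemma says that the deformation keeps walls flat and opens no gaps.

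**Lemma 4.4.** *The function $h_\theta$ is continuous, is affine on every piece, vanishes on the negative pieces, and depends linearly on $\theta$. Moreover, for $w=(a,b)$ and $1\le\ell\le m$, the point $(2a+\sqrt{r_\ell},\,2b+1)$ lies in $W_w$, and*

$$h_\theta(2a+\sqrt{r_\ell},\,2b+1)=\theta_{w,\ell}. \tag{4}$$

*Proof.* The expression $\varphi_w(u(x))-\varphi_w(1-u(y))$ is continuous on $Q_w$. On the boundary of $W_w$ we have $u(x)=1-u(y)$, so the expression vanishes there. This proves continuity.

The interior of a positive piece is connected and has $\Delta>0$. It therefore lies in a single window and in a single rectangle $[t_{i-1},t_i]\times[t_{j-1},t_j]$. There, by (U1) and (U3), each of $u(x)$ and $1-u(y)$ is affine and takes values in one level interval. Since $\varphi_w$ is affine on level intervals, $h_\theta$ is affine on the piece.

At the point in (4) we have $u(x)=r_\ell$ and $u(y)=1$. Thus $\Delta=r_\ell>0$ and $h_\theta=\varphi_w(r_\ell)-\varphi_w(0)$. The remaining claims are immediate from the definition. ∎

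The second lemma gives convexity. The point is that $h_\theta$ bends the boundary of a cell only where that boundary is already strictly bent.

**Lemma 4.5.** *There is $\eta>0$ such that, whenever $\|\theta\|_\infty<\eta$:*

- *the function $U_\theta=S+\Delta^-+h_\theta$ is convex on every strip $I_i\times\mathbb R$;*
- *the function $V_\theta=S-\Delta^-+h_\theta$ is concave on every strip $\mathbb R\times I_j$.*

*Proof.* Fix $i$, and let $a$ be the index with $\tau=\tau_a$ on $I_i$. On the strip $I_i\times\mathbb R$, the function $U_0=\max(S,\,S-\Delta)$ is the maximum of the affine functions

$$\beta_j=\alpha_j(y)-\alpha_i(x)\quad(1\le j\le N),\qquad \beta'_b=\tau_a(x)+\tau_b(y)+1-2\alpha_i(x)\quad(0\le b\le s).$$

So $U_0$ is convex on the strip. On a positive piece in $I_i\times I_j$ it equals $\beta_j$, and on a negative piece it equals some $\beta'_b$. The functions $\beta_j$ have distinct slopes in $y$. Each $\beta_j$ differs from each $\beta'_b$ in its slope in $x$, because $u=\alpha_i-\tau_a$ is nonconstant on $I_i$.

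A continuous piecewise affine function on a convex region is convex if it is convex across every segment shared by two pieces. (Restrict it to lines that avoid the vertices and cross the edges transversally, then pass to the limit.) By Lemma 4.4 this criterion applies to $U_\theta$. Consider two pieces of the strip that share a segment.

If both pieces are negative, then $U_\theta=U_0$ on both, and convexity across the segment is unchanged.

Otherwise at least one piece is positive. By the first paragraph, $U_0$ is then given by different affine functions on the two pieces. As $U_0$ is continuous and convex, its normal derivative has a strictly positive jump across the segment. The corresponding jump of $U_\theta$ is an affine function of $\theta$, so it stays positive for small $\theta$.

There are finitely many strips and pairs of pieces, which proves the first claim. For the second, observe that

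$$-V_\theta(y,x)=U_0(x,y)-h_\theta(y,x).$$

The function $-h_\theta(y,x)$ is also continuous, affine on pieces, zero on negative pieces, and linear in $\theta$. These are the only properties of $h_\theta$ that we used. ∎

*Proof of Theorem 4.1.* First let $k=4sm+(s+1)^2$ and $\|\theta\|_\infty<\eta$. The map $\Psi_\theta$ is a homeomorphism of $\mathbb R^3$. Hence the members of $P^\theta$ are closed, cover $\mathbb R^3$, and have nonempty disjoint interiors. By (3), $\Psi_\theta$ fixes every frame pointwise, and

$$\Psi_\theta(A_i)=\{x\in I_i,\ z\ge U_\theta\},\qquad \Psi_\theta(B_j)=\{y\in I_j,\ z\le V_\theta\}.$$

These sets are convex by Lemma 4.5. Thus $P^\theta$ is a convex $k$-partition.

Corresponding intersections of cells in $P^0$ and $P^\theta$ are homeomorphic convex sets, so they have the same dimension. Hence all the $P^\theta$ have the same neighborhood graph $G$. The comparators are as follows.

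- A wall of a frame does not move.
- A wall between two $A$-cells, or between two $B$-cells, stays in its vertical plane.
- The labels $A_i$ and $B_j$ are neighbors exactly when $I_i\times I_j$ contains a positive piece. Their comparator is
$$z+\alpha_i(x)-\alpha_j(y)-h^{ij}_\theta(x,y),$$
where $h^{ij}_\theta$ is the affine function that agrees with $h_\theta$ on that piece.

All coefficients are affine in $\theta$. After normalizing, $\theta\mapsto P^\theta$ is therefore a continuous semialgebraic map from $(-\eta,\eta)^{s^2m}$ to $\mathcal R_G$. It is injective: the union of the $A$-cells determines $U_\theta$, hence $h_\theta$, hence $\theta$ by (4). This gives $\dim\mathcal R_G\ge s^2m$. In Appendix A we verify that, after decreasing $\eta$, every $P^\theta$ is face-to-face and has the face poset of $P^0$.

For larger $k$, cut the frame $F_{00}$ into the required number of cells by fixed parallel planes. The map $\Psi_\theta$ fixes the new cells, and the same argument gives the dimension bound.

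It remains to choose the parameters. For large $k$, take $s=\lfloor\sqrt{k/3}\rfloor$ and $m=\lfloor(k-(s+1)^2)/(4s)\rfloor$. Then

$$s^2m\ \ge\ \frac{s\,\big(k-(s+1)^2\big)}4-s^2\ =\ \frac{k^{3/2}}{6\sqrt3}-O(k).$$

For $s=24$ and $m=13$ we get $k=1248+625=1873$ and

$$s^2m=7488>7487=4k-5 .$$

Finally, for $k\ge2151$ take $s=25$ and $m=\lfloor(k-676)/100\rfloor$. Then $s^2m\ge\frac{25}4(k-775)>4k-5$. ∎

*Remark.* Multiplying every cell by $\mathbb R^{d-3}$ shows that $\dim\mathcal C(\mathbb R^d,k)\ge\dim\mathcal C(\mathbb R^3,k)$. So the analogue of (1), with right-hand side $(d+1)(k-1)-1$, fails in every dimension $d\ge3$ once $k\ge Cd^2$, for an absolute constant $C$.

## 5 Counting neighborhood graphs

So far the graph has stayed fixed. We now add one cell to each window, whose role is to turn the signs of the parameters into edges and non-edges.

**Theorem 5.1.** *Convex $k$-partitions of $\mathbb R^3$ have $2^{\Omega(k^{3/2})}$ different neighborhood graphs, whereas regular ones have only $2^{O(k\log k)}$.*

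Since $k!=2^{O(k\log k)}$, the same bounds hold for graphs up to isomorphism.

*Proof.* The upper bound follows the method of Goodman and Pollack (1986). Consider a regular partition with scores $f_1,\dots,f_k$. No three scores agree on a plane, since one of them would then be a convex combination of the other two and its cell would have empty interior. Hence $ij$ is an edge if and only if some point satisfies $f_i=f_j>f_l$ for all $l\ne i,j$.

Regard the differences $f_i-f_l$ as vectors in $\mathbb R^4$, and adjoin the four standard basis vectors. The signs of the $4\times4$ determinants of these vectors determine their oriented matroid, and thus the feasibility of each such system. These determinants are $O(k^8)$ polynomials of degree at most $4$ in $4k$ variables. For $n\ge v$, any $n$ polynomials of degree at most $\delta$ in $v$ variables have $O(\delta n/v)^v$ sign patterns (Warren, 1968; Pollack and Roy, 1993). This gives $2^{O(k\log k)}$ graphs.

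For the lower bound, fix $M\ge2$ and put $\xi_p=\frac14\sqrt{p/M}$ for $0\le p\le M$. Run the construction of Section 4 with the levels

$$(1-\xi_p)^2\in\big[\tfrac9{16},1\big]\qquad\text{and}\qquad 1-(1-\xi_p)^2\in\big[0,\tfrac7{16}\big].$$

These satisfy (2), with $m=2M+1$. The knots within distance $\frac14$ of an odd integer $c\in[0,2s]$ are exactly the points $c\pm\xi_p$, and $u\ge\frac9{16}$ on $[c-\frac14,c+\frac14]$. Throughout, $\theta$ is sufficiently small.

*Adding a cell to each window.* Let $(c,c')$ be the center of $Q_w$. On the two sides of $Q_w$, define

$$q_1(x)=q(x)-\varphi_w(u(x)),\qquad q_2(y)=q(y)-\varphi_w(1-u(y)).$$

Both functions are affine between consecutive knots. They are convex for small $\theta$, because the slope of $q$ increases strictly at every interior knot. On $W_w$ we have $U_\theta=V_\theta=q_2(y)-q_1(x)$. On $Q_w$, put

$$\lambda(x,y)=(2cx-c^2)+(2c'y-c'^2)+\tfrac1{16},\qquad \Gamma_w=q_1(x)+q_2(y)-\lambda(x,y).$$

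At $\theta=0$ we have

$$\Gamma_w(x,y)\ \ge\ (x-c)^2+(y-c')^2-\tfrac1{16}, \tag{5}$$

with equality when $x$ and $y$ are knots. Points within distance $\frac14$ of the center have $\Delta\ge\frac18$. Thus, at $\theta=0$, the function $\Gamma_w$ is positive on the compact set $Q_w\setminus W_w$ and negative at the center. Both facts persist for small $\theta$. In particular, $T_w=\{\Gamma_w\le0\}$ is a compact subset of $W_w$. Extend $\Gamma_w^-$ by zero outside $Q_w$, and let $H=\sum_w\Gamma_w^-$.

Keep the frames, and define

$$
\begin{aligned}
A_i'&=\{x\in I_i,\ z\ge U_\theta+H\},\\
B_j'&=\{y\in I_j,\ z\le V_\theta-H\},\\
L_w&=\{(x,y)\in Q_w,\ \ 2q_2(y)-\lambda\le z\le\lambda-2q_1(x)\}.
\end{aligned}
$$

The set $L_w$ is convex and has nonempty interior. Its defining inequalities say that $|z-(q_2-q_1)|\le-\Gamma_w$. So it fills exactly the gap that $H$ opens over $T_w$, and the new sets together with the frames cover $\mathbb R^3$ with disjoint interiors.

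To see that $A'_i$ is convex, consider $U_\theta+H$ on $I_i\times\mathbb R$. Within an open window $W_w$ it equals $\max(q_2-q_1,\ \lambda-2q_1)$. This is locally convex, since $q_1$ is affine there and $q_2$ is convex. Outside the closed set $\bigcup_wT_w$ it equals $U_\theta$, which is convex by Lemma 4.5. Hence it is locally convex on the whole strip, and so convex. Likewise, $V_\theta-H$ equals $\min(q_2-q_1,\ 2q_2-\lambda)$ within a window and is concave on $\mathbb R\times I_j$. We have thus obtained a convex partition.

*Switching edges.* For $1\le p\le M-1$, consider the rectangle

$$R_{w,p}=[c+\xi_{p-1},\,c+\xi_p]\times[c'+\xi_{M-p-1},\,c'+\xi_{M-p}].$$

It lies in $W_w$ and equals $I_i\times I_j$ for some $(i,j)$. Different pairs $(w,p)$ give different pairs $(i,j)$. The intersection $A_i'\cap B_j'$ is the graph of $q_2-q_1$ over $R_{w,p}\cap\{\Gamma_w\ge0\}$.

On $R_{w,p}$ the function $\Gamma_w$ is affine. It is strictly increasing in both variables at $\theta=0$, by the equality case of (5), and hence also for small $\theta$. So $A'_i$ and $B'_j$ are neighbors if and only if $\Gamma_w$ is positive at the upper right corner of $R_{w,p}$.

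Set $\varphi_w=0$ at all levels below $\frac12$. Since $\xi_p^2+\xi_{M-p}^2=\frac1{16}$, the value at that corner is

$$\Gamma_w(c+\xi_p,\,c'+\xi_{M-p})=-\varphi_w\big((1-\xi_p)^2\big).$$

The numbers $\varphi_w((1-\xi_p)^2)$ are distinct coordinates of $\theta$, so their signs can be chosen independently. This produces $2^{s^2(M-1)}$ different graphs on $4s(2M+1)+(s+1)^2+s^2$ vertices.

Finally, take $M=s$ as large as possible subject to $10s^2+6s+1\le k$, and cut a frame to obtain exactly $k$ cells. This does not affect edges between $A$-cells and $B$-cells, and $s^2(s-1)=\Omega(k^{3/2})$. ∎

## 6 Learning convex partitions

A partition $P$ defines the classifier $\mathbf x\mapsto\min\{i:\mathbf x\in P_i\}$. Let $\mathcal H^{k,d}_{\rm cvx}$ be the class of these classifiers. A *label query* returns the label of a chosen point. A *label comparison* returns $\mathbf 1[g_{ij}(\mathbf x)>0]$ for a chosen point $\mathbf x$ and edge $ij$.

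The *Natarajan dimension* of a class is the largest number of points that can each be assigned two distinct labels so that every choice between them is realized by the class. Realizable PAC learning of a class of Natarajan dimension $D\ge 2$, to a small error $\varepsilon$ with sufficiently high constant probability, requires $\Omega(D/\varepsilon)$ examples (Shalev-Shwartz and Ben-David, 2014, Theorem 29.3).

In the plane, convexity is almost as strong an assumption as linearity. The neighborhood graph is planar, so by Lemma 3.2 a classifier is specified by at most $3k$ lines, each with a pair of labels. This gives $O(k^2n^2)^{3k}$ labelings of $n$ points, and hence Natarajan dimension $O(k\log k)$. In three dimensions the two assumptions are polynomially far apart.

**Theorem 6.1.** *Let $s,m,k$ be as in Theorem 4.1 and put $D=s^2m$, which can be taken to be $\Omega(k^{3/2})$.*

1. *The class $\mathcal H^{k,3}_{\rm cvx}$ has Natarajan dimension at least $D$. Passive learning therefore requires $\Omega(k^{3/2}/\varepsilon)$ examples.*
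2. *There is a distribution $\mu$ on $\mathbb R^3$ with the following property. Suppose a randomized learner makes at most $T$ label queries and label comparisons, and for every target in $\mathcal H^{k,3}_{\rm cvx}$ reaches $\mu$-error at most $\varepsilon$ with probability at least $\frac12$. Then*
$$T\ \ge\ D\log_2\frac1{4e\varepsilon}-1 .$$
*This holds even if the learner knows $\mu$ and the target's neighborhood graph.*

*Proof.* We show that the family $P^\theta$ of Section 4 contains $D$ independent threshold problems. By (4), evaluating $h_\theta$ at the $D$ points $(2a+\sqrt{r_\ell},\,2b+1)$ gives the identity map on $\mathbb R^D$. Move these points slightly, within their windows, to distinct points $(x_\nu,y_\nu)$ none of whose coordinates is a knot. The linear map $\theta\mapsto(h_\theta(x_\nu,y_\nu))_{\nu\le D}$ remains invertible. So there is $\gamma>0$ such that every $v\in[-\gamma,\gamma]^D$ is the image of some $\theta$ with $\|\theta\|_\infty<\eta$.

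Under the corresponding target, the point

$$\big(x_\nu,\ y_\nu,\ S(x_\nu,y_\nu)+\zeta\big) \tag{6}$$

has an $A$-label if $\zeta>v_\nu$ and a $B$-label if $\zeta<v_\nu$. These two labels depend only on $\nu$. Taking $\zeta=0$ and $v\in\{-\gamma,\gamma\}^D$ proves the first claim.

For the second, let $\mu$ be the distribution of (6) when $\nu$ is uniform in $[D]$ and $\zeta$ is uniform in $[-\gamma,\gamma]$. The targets $v$ and $v'$ disagree with probability $\|v-v'\|_1/(2\gamma D)$. Hence the targets for which a given output has error at most $\varepsilon$ lie in an $\ell_1$-ball of radius $4\gamma\varepsilon D$. The fraction of $[-\gamma,\gamma]^D$ covered by such a ball is at most

$$\frac{(8\gamma\varepsilon D)^D}{D!\,(2\gamma)^D}\ \le\ (4e\varepsilon)^D .$$

Within our family, every query has at most two possible answers. This is clear for comparisons. The label of a point with $\Delta\le0$ does not depend on $\theta$. The label of a point with $\Delta>0$ is either the first $A_i$ with $x\in I_i$ or the first $B_j$ with $y\in I_j$.

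Thus, once its randomness is fixed, the learner has at most $2^T$ possible outputs. All targets share the same graph, and unlabeled samples from $\mu$ are independent of the target. Averaging over a uniform $v$ gives $2^T(4e\varepsilon)^D\ge\frac12$, as required. ∎

## 7 Conclusions

We showed that the space of convex $k$-partitions of $\mathbb R^3$ has dimension $\Omega(k^{3/2})$, which disproves the conjecture of León and Ziegler. The extra parameters belong to the edges of the neighborhood graph rather than to the labels, and they are present in arbitrarily small deformations of a linear classifier. They also increase the number of neighborhood graphs and the cost of learning.

Several questions remain open. We have not determined the order of growth of the dimension, which lies between $k^{3/2}$ and $k^2$. The exponent $3/2$ matches the construction of Nevo, Santos and Wilson for non-simplicial facets of 4-polytopes, and it would be interesting to know whether the two problems have the same answer. We also do not know the smallest $k$ for which (1) fails, and we see no reason to expect that it is $1873$.

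## A The deformed partitions are face-to-face

Let $k=4sm+(s+1)^2$. The partition $P^0$ is regular, so it is face-to-face and every facet of a cell is a wall. Fix a cell $C$ of $P^0$. By the list of comparators in the proof of Theorem 4.1, $\Psi_\theta$ maps each facet $\Phi$ of $C$ into a plane that depends continuously on $\theta$. At $\theta=0$ the planes of different facets are distinct. Decrease $\eta$ so that they remain distinct, for every cell, whenever $\|\theta\|_\infty<\eta$.

The sets $\Psi_\theta(\Phi)$ are closed and two-dimensional, and their union is the boundary of the convex polyhedron $\Psi_\theta(C)$. Each therefore lies in a facet of $\Psi_\theta(C)$. Conversely, a facet of $\Psi_\theta(C)$ is covered by these sets, and those lying in other planes meet it in nowhere dense subsets. So exactly one of them lies in its plane. That one is closed and dense in the facet, and hence equals it.

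Thus $\Psi_\theta$ maps the facets of $C$ bijectively onto the facets of $\Psi_\theta(C)$. Every proper nonempty face of a polyhedron is an intersection of facets, so the same holds for all faces. Finally, for two cells $C$ and $C'$, the set

$$\Psi_\theta(C)\cap\Psi_\theta(C')=\Psi_\theta(C\cap C')$$

is the image of a common face, and so is itself a common face. Hence $P^\theta$ is face-to-face and has the same face poset as $P^0$. ∎
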